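\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{thm-restate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\SNM}[2]{\ensuremath{#1}\textsc{-SNM-}\ensuremath{#2}}
\newcommand{\RC}{\textsc{RandomCosts}}
\newcommand{\Tok}{\textsc{Tokens}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Monotone Tournament Rules for Collusions of Any Size,\\ and the Price of Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After $n$ teams play a round robin, a tournament rule chooses a winner, possibly at random. The rule is \emph{Condorcet-consistent} (CC) if an undefeated team always wins, \emph{monotone} if no team profits from throwing a match, and \SNM{k}{\alpha} if no set of at most $k$ teams gains more than $\alpha$ in winning probability by fixing its internal matches. Mik\v{s}an\'ik, Schvartzman and Soukup gave monotone CC rules with $\alpha=1/2$ for $k=3$, and with $\alpha<1$ for each fixed $k$, but their general bound tends to $1$ as $k$ grows. We prove three results. First, one explicit monotone CC rule is \SNM{k}{21/25} for all $k$ and $n$. Second, for each $k\ge4$ there is a monotone CC rule that is \SNM{k}{\frac{k-1}{k+1}}, which gives $3/5$ against four teams. Third, for every $\alpha<35/52$ there are $k$ and $n$ for which no monotone CC rule is \SNM{k}{\alpha}. A non-monotone rule is known to achieve $2/3<35/52$ for all $k$, so monotonicity strictly increases the optimal manipulability against sufficiently large collusions.
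\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that each pair among $n$ teams has played once and that a single prize has to be awarded. The results form a tournament $T$, and a tournament rule $r$ turns them into a probability distribution $r(T)$ over the teams. We ask three things of the rule.
\begin{enumerate}
\item A team that won all of its matches receives the prize with certainty. Such a rule is \emph{Condorcet-consistent} (CC).
\item Losing a match on purpose never raises a team's own chances. Such a rule is \emph{monotone}.
\item By arranging the results of the matches they play against each other, $k$ or fewer teams can raise their combined chances by at most $\alpha$. Such a rule is \SNM{k}{\alpha}.
\end{enumerate}
The first and third properties are incompatible for $\alpha=0$, even when $k=2$~\cite{AK}, so the question is how small $\alpha$ can be.

Schneider, Schvartzman and Weinberg~\cite{SSW} showed that the answer for $k=2$ is $1/3$, and that $\alpha\ge\frac{k-1}{2k-1}$ in general. Schvartzman, Weinberg, Zlatin and Zuo~\cite{SWZZ} ruled out $\alpha=1/2$ for large $k$. They also constructed a CC rule that is \SNM{k}{2/3} for all $k$, but that rule is not monotone.

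The work closest to ours is by Mik\v{s}an\'ik, Schvartzman and Soukup~\cite{MSS}. Their \textsc{SignificantOnly} rule, defined for $n\ge6$, is CC, monotone and \SNM{3}{1/2}. This improves on the value $31/60$ of Dinev and Weinberg~\cite{DW}. For general $k$ they prove~\cite[Theorem~1]{MSS} that a random $d$-ary bracket with $d\ge k$ is CC, monotone and \SNM{k}{\alpha} for
\begin{equation}\label{eq:old}
\alpha=1-\frac{2\,d(d-1)\cdots(d-k+1)}{d^{k+1}}.
\end{equation}
With the best choice of $d$ this is about $0.9$ for $k=4$, and it is always at least $1-2/k$. We ask how much of the distance between~\eqref{eq:old} and $2/3$ is really due to monotonicity.

Our first result replaces~\eqref{eq:old} by a constant that depends on neither $k$ nor $n$.

\begin{restatable}{theorem}{thmall}\label{thm:all}
For every number of teams, the \RC{} rule is Condorcet-consistent, monotone and \SNM{k}{21/25} for all $k$ simultaneously.
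\end{restatable}

The rule draws one random number per team and solves a quadratic zero-sum game in which these numbers determine how costly each team is to use.

Our second result is stronger for $4\le k\le 11$. It extends the idea behind \textsc{SignificantOnly}, which is to favor the teams that could help to create an undefeated team.

\begin{restatable}{theorem}{thmsmall}\label{thm:small}
Let $k\ge4$. For every number of teams, the \Tok{} rule with parameter $k$ is Condorcet-consistent, monotone and \SNM{k}{\frac{k-1}{k+1}}.
\end{restatable}

The formula continues the values $1/3$ and $1/2$ that \textsc{SignificantOnly} attains for two and three teams. At $k=4$ it gives $3/5$, which is below even the non-monotone bound of~\cite{SWZZ}. Together, Theorems~\ref{thm:all} and~\ref{thm:small} improve~\eqref{eq:old} for every $k\ge4$. We do not improve the bound for $k=3$.

Our third result shows that the bound $2/3$ cannot be recovered by any monotone rule.

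\begin{restatable}{theorem}{thmlower}\label{thm:lower}
For every $\alpha<35/52$ there is an $n$ such that no Condorcet-consistent, monotone rule on $n$ teams is \SNM{n}{\alpha}.
\end{restatable}

Hence, as $k\to\infty$, the best guarantee that monotone CC rules can offer for all $n$ tends to a limit between $35/52\approx0.673$ and $21/25=0.84$. Without monotonicity the limit is at most $2/3$. To our knowledge this is the first separation between the two classes of rules in this model. The number $n$ in Theorem~\ref{thm:lower} is very large, and we make no attempt to optimize it.

\subsection{Related Work}

The rule of~\cite{SWZZ} mixes a fixed lottery with the equilibrium of the zero-sum game defined by the tournament, known as the maximal lottery~\cite{FR,LLL}. We borrow from it the plan of giving constant probability to every set that can create a Condorcet-winner, while holding some probability in reserve. To make this plan monotone, we express winning probabilities as expected marginal contributions. Writing such a contribution as the integral of a derivative is familiar from Owen's multilinear extensions~\cite{Owen} and from Myerson's analysis of auctions~\cite{Myerson}. The averaging over weak and strong versions of a team in our lower bound is analogous to ironing in the latter paper.

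Pennock, Schvartzman and Xue~\cite{PSX} study colluders who value their own chances more than those of their partners. Ding, Li and Wang~\cite{DLW} give recent bounds for pairs in that model and for multiplicative gains. Other variants allow probabilistic match outcomes~\cite{DingW} or several prizes~\cite{Dale}.

\section{Notation}
\label{sec:notation}

We follow the notation of~\cite{MSS}. For a team $i$ in a tournament $T$, the sets $\delta^+(i,T)$ and $\delta^-(i,T)$ consist of the teams that $i$ beats and the teams that beat $i$. The \emph{winning group} of $i$ is
\[
W(i,T)=\{i\}\cup\delta^-(i,T).
\]
Its members can make $i$ undefeated by fixing their internal matches. We omit $T$ when it is clear. For a vector $u$ indexed by teams, $u(S)=\sum_{i\in S}u_i$. For a rule $r$ we write $r_S(T)=\sum_{i\in S}r_i(T)$.

\begin{definition}
Team $i$ is the \emph{Condorcet-winner} of $T$ if $\delta^-(i,T)=\emptyset$. A rule $r$ is \emph{Condorcet-consistent} if $r_i(T)=1$ in that case.
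\end{definition}

\begin{definition}
We say that $T'$ \emph{improves} $i$ in $T$ if it arises from $T$ by turning one loss of $i$ into a win. A rule $r$ is \emph{monotone} if $r_i(T')\ge r_i(T)$ for all such $i,T,T'$.
\end{definition}

\begin{definition}
Two tournaments are \emph{$S$-adjacent} if they agree on every match that involves a team outside $S$. A rule $r$ is \SNM{k}{\alpha} if $r_S(T')\le r_S(T)+\alpha$ whenever $|S|\le k$ and $T,T'$ are $S$-adjacent.
\end{definition}

Both of our rules select the Condorcet-winner when there is one. The next lemma lets us ignore those tournaments.

\begin{lemma}\label{lem:reduce}
Let $r$ be Condorcet-consistent and let $\alpha\ge0$. Suppose that the following hold for all tournaments $T,T'$ without a Condorcet-winner.
\begin{enumerate}[(i)]
\item If $T'$ improves $i$ in $T$, then $r_i(T')\ge r_i(T)$.
\item If $|W(v,T)|\le k$, then $r_{W(v,T)}(T)\ge1-\alpha$.
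\item If $|S|\le k$ and $T,T'$ are $S$-adjacent, then $r_S(T')\le r_S(T)+\alpha$.
\end{enumerate}
Then $r$ is monotone and \SNM{k}{\alpha}.
\end{lemma}

\begin{proof}
Let $T'$ improve $i$ in $T$. If $T$ has a Condorcet-winner, it is not $i$, so $r_i(T)=0$. If only $T'$ has one, it is $i$, so $r_i(T')=1$. Otherwise (i) applies.

Now let $T,T'$ be $S$-adjacent with $|S|\le k$. If $T$ has a Condorcet-winner $v$, then either $v\in S$ and $r_S(T)=1$, or $v\notin S$ and $r_S(T')=0$. If only $T'$ has a Condorcet-winner $v$, then $W(v,T)\subseteq S$ and (ii) bounds the gain by $\alpha$. Otherwise (iii) applies.
\end{proof}

\section{Analysis for the \RC{} Rule}
\label{sec:all}

Let $T$ be a tournament on a set $V$. Put $A_{ij}=1$ if $i$ beats $j$, $A_{ij}=-1$ if $j$ beats $i$, and $A_{ii}=0$. In the following game, a maximizer places stakes $x\in\mathbb{R}_{\ge0}^V$ on the teams and a minimizer places stakes $z\in\mathbb{R}_{\ge0}^V$. Write $X=x(V)$ and $Z=z(V)$, and let $\kappa=1/20$. Given cost vectors $a,b\in[0,2]^V$, the payoff is
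\[
L(x,z)=x^{\top}Az+\ip{\mathbf 1-a}{x}-\ip{\mathbf 1-b}{z}
-\frac{X^2+\kappa\|x\|^2}{2}+\frac{Z^2+\kappa\|z\|^2}{2},
\]
where $\|\cdot\|$ is the Euclidean norm. This function is strongly concave in $x$ and strongly convex in $z$, so it has a unique saddle point. We denote its value by $F$.

The costs are generated by one increasing function. Let $\Lambda=\ln2+\frac14$ and
\[
\gamma(t)=\begin{cases}
e^t-1 & \text{if } 0\le t\le\ln2,\\
2-2\sqrt{\Lambda-t} & \text{if } \ln2\le t\le\Lambda.
\end{cases}
\]
The function $\gamma$ is absolutely continuous, with $\gamma(0)=0$ and $\gamma(\Lambda)=2$. Its derivative is continuous on $[0,\Lambda)$, is at least $1$, and satisfies
\begin{equation}\label{eq:speed}
\gamma'=1+\gamma\quad\text{where }\gamma\le1,
\qquad\qquad
\gamma'=1+\frac{\gamma}{2-\gamma}\quad\text{where }1\le\gamma<2.
\end{equation}
Draw $t_i\in(0,\Lambda)$ uniformly and independently for each $i\in V$, and set
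\[
a_i=\gamma(\Lambda-t_i),\qquad b_i=\gamma(t_i).
\]
If $(x,z)$ is the resulting saddle point, the \emph{score} of team $i$ is
\[
\omega_i=\gamma'(\Lambda-t_i)\,x_i+\gamma'(t_i)\,z_i .
\]
We write $y_i(T)=\Lambda\,\E[\omega_i]$.

\begin{definition}[\RC{} Rule]
If there is a Condorcet-winner, select it. Otherwise choose a \emph{reserve team} $h$ uniformly at random, and compute the scores in the sub-tournament $T-h$ on the other teams. Select each $i\ne h$ with probability $\frac49\Lambda\omega_i$, and select $h$ with the remaining probability.
\end{definition}

\thmall*

The score $\omega_i$ is the derivative of $F$ with respect to $t_i$. So $y_i$ is the expected change in $F$ as team $i$ passes from being affordable only to the minimizer to being affordable only to the maximizer. A stronger team makes a larger difference, which gives monotonicity. The first-order conditions of the game will bound the total score from above and the expected score of every winning group from below. We begin with these conditions.

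\begin{lemma}\label{lem:game}
Let $(x,z)$ be the saddle point for costs $a,b\in[0,2]^V$. Put $D=Z-X$ and $M=X+Z$.
\begin{enumerate}[(a)]
\item For every team $i$,
\begin{align}
2z(\delta^-(i))+z_i+\kappa x_i&\ge1+D-a_i,\label{eq:focx}\\
2x(\delta^-(i))+x_i+\kappa z_i&\ge1-D-b_i.\label{eq:focz}
\end{align}
Equality holds in~\eqref{eq:focx} if $x_i>0$, and in~\eqref{eq:focz} if $z_i>0$.
\item We have
\begin{equation}\label{eq:cost}
0\le\ip ax+\ip bz\le M-\frac{M^2+D^2}{2}=\frac{1-D^2-(M-1)^2}{2}.
\end{equation}
In particular $|D|\le1$. If $x_i>0$ then $a_i<1+|D|$, and if $z_i>0$ then $b_i<1+|D|$.
\item If the costs change by $(\Delta a,\Delta b)$, the change in the saddle point satisfies
\begin{equation}\label{eq:stable}
(\Delta X)^2+(\Delta Z)^2+\kappa\big(\|\Delta x\|^2+\|\Delta z\|^2\big)
\le-\ip{\Delta a}{\Delta x}-\ip{\Delta b}{\Delta z}.
\end{equation}
The saddle point is Lipschitz in the costs, and $F$ is continuously differentiable with $\partial F/\partial a_i=-x_i$ and $\partial F/\partial b_i=z_i$.
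\end{enumerate}
\end{lemma}

\begin{proof}
(a) The optimality conditions are
\[
(Az)_i+1-a_i-X-\kappa x_i\le0,\qquad -(Ax)_i-1+b_i+Z+\kappa z_i\ge0,
\]
with equality where the corresponding stake is positive. Substitute $(Az)_i=Z-z_i-2z(\delta^-(i))$ and the analogous formula for $(Ax)_i$.

(b) Multiply~\eqref{eq:focx} by $x_i$ and~\eqref{eq:focz} by $z_i$, which makes both of them equalities, and sum over $i$. Since each pair of teams plays exactly once, we obtain
\[
2XZ+\kappa(\|x\|^2+\|z\|^2)=M-D^2-\ip ax-\ip bz .
\]
As $2XZ=(M^2-D^2)/2$, this gives~\eqref{eq:cost}. The last sentence of (b) follows from the equality cases in (a), whose left-hand sides are positive.

(c) Let primes denote the second game, and let $\Delta$ denote primed minus unprimed quantities. Optimality gives
\[
\ip{\nabla_xL(x,z)}{\Delta x}\le0\le\ip{\nabla_xL'(x',z')}{\Delta x},\qquad
\ip{\nabla_zL'(x',z')}{\Delta z}\le0\le\ip{\nabla_zL(x,z)}{\Delta z}.
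\]
When we add the two outer inequalities, the terms containing $A$ cancel and~\eqref{eq:stable} remains. The Lipschitz property follows by Cauchy--Schwarz. Finally, $L'(x,z')\le F'\le L'(x',z)$ and $L(x',z)\le F\le L(x,z')$, so
\[
-\ip{\Delta a}{x}+\ip{\Delta b}{z'}\le F'-F\le-\ip{\Delta a}{x'}+\ip{\Delta b}{z}.
\]
Continuity of the saddle point now gives the stated derivatives.
\end{proof}

\begin{lemma}\label{lem:mono}
If $T'$ improves $i$ in $T$, then $y_i(T')\ge y_i(T)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:game}(c), $F$ is absolutely continuous in $t_i\in[0,\Lambda]$, with derivative $\omega_i$. Therefore
\[
y_i(T)=\E\big[\,F|_{t_i=\Lambda}-F|_{t_i=0}\,\big],
\]
where the expectation is over the draws of the other teams. Fix those draws, let $j$ be the team that $i$ newly beats, and use primes for the game on $T'$. For all stakes,
\[
L'(x,z)=L(x,z)+2(x_iz_j-x_jz_i).
\]
Let $(x,z)$ and $(x',z')$ be the two saddle points. If $t_i=\Lambda$, then $b_i=2$, so $z'_i=0$ by Lemma~\ref{lem:game}(b). Hence $F'\ge L'(x,z')\ge L(x,z')\ge F$. If $t_i=0$, then $a_i=2$ and $x'_i=0$. Hence $F'\le L'(x',z)\le L(x',z)\le F$.
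\end{proof}

\begin{lemma}\label{lem:mass}
For every outcome of the draws, $\omega(V)\le2$.
\end{lemma}

\begin{proof}
Let $d=|D|$. If $d=1$, then~\eqref{eq:cost} forces $M=1$ and $\ip ax+\ip bz=0$. This is impossible because all costs are positive, so $d<1$. By Lemma~\ref{lem:game}(b), a positive stake has cost $c<1+d$. By~\eqref{eq:speed}, the factor $\gamma'$ that multiplies this stake in the score is at most $1+c/(1-d)$. Using~\eqref{eq:cost},
\[
\omega(V)\le M+\frac{M-(M^2+d^2)/2}{1-d}=2-\frac{(2-M-d)^2}{2(1-d)}\le2. \qedhere
\]
\end{proof}

It remains to bound the score of a winning group $W(v)$. Adding~\eqref{eq:focx} and~\eqref{eq:focz} cancels $D$, but this is wasteful when one of the costs of $v$ is close to $2$. We discard the corresponding inequality in that range. This leaves an error that depends on how strongly $D$ reacts to $t_v$. By~\eqref{eq:stable}, a strong reaction requires stakes on $v$ itself, and those stakes pay for most of the error.

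\begin{lemma}\label{lem:cover}
For every team $v$, $\sum_{i\in W(v,T)}y_i(T)\ge9/25$.
\end{lemma}

\begin{proof}
Fix all draws except $t=t_v$. It suffices to show that $\Omega:=\int_0^\Lambda\omega(W(v))\,dt\ge9/25$. By Lemma~\ref{lem:game}(c), the stakes and $D$ are absolutely continuous functions of $t$. A dot denotes their derivative.

Let $\tau=1/5$ and $\eta(t)=\min\{t,\tau,\Lambda-t\}$. Since $\gamma'\ge1$,
\[
\omega(W(v))\ge z(\delta^-(v))+x(\delta^-(v))+\gamma'(\Lambda-t)x_v+\gamma'(t)z_v .
\]
Bound the first term by~\eqref{eq:focx} when $t\ge\tau$ and by $0$ otherwise. Bound the second by~\eqref{eq:focz} when $t\le\Lambda-\tau$ and by $0$ otherwise. The terms containing $D$ integrate to
\[
\frac12\int_{\Lambda-\tau}^{\Lambda}D\,dt-\frac12\int_0^\tau D\,dt=\frac12\int_0^\Lambda\eta\dot D\,dt .
\]
Consequently
\begin{equation}\label{eq:omega}
\Omega\ge J+\frac12\int_0^\Lambda\eta\dot D\,dt+\int_0^\Lambda\big(w(\Lambda-t)x_v+w(t)z_v\big)\,dt,
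\end{equation}
where
\[
J=\int_0^{\Lambda-\tau}(1-\gamma)\,dt=2\ln2-\frac{53}{60}-\frac{4}{15\sqrt5}>0.3837,
\qquad
w(t)=\gamma'(t)-\frac12\,\mathbf 1[t\ge\tau]-\frac1{40}.
\]

To estimate the last integral in~\eqref{eq:omega}, let $\rho=\frac45\eta\gamma'$. This function extends to an absolutely continuous function on $[0,\Lambda]$ that vanishes at both ends. We check that $\rho'\le w$ almost everywhere.
\begin{itemize}
\item On $(0,\tau)$ we have $\rho'=\frac45(1+t)e^t\le\frac{24}{25}e^t\le e^t-\frac1{40}=w$.
\item On $(\tau,\Lambda-\tau)$ the ratio $\gamma''/\gamma'$ equals $1$ or $1/(2(\Lambda-t))$, so it is at most $5/2$. Hence $\rho'=\frac4{25}\gamma''\le\frac25\gamma'\le\gamma'-\frac35\le w$.
\item On $(\Lambda-\tau,\Lambda)$ we have $\rho=\frac45\sqrt{\Lambda-t}$, so $\rho'<0<w$.
\end{itemize}
Apply~\eqref{eq:stable} to two values of $t$, divide by the square of their difference and pass to the limit. Almost everywhere,
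\[
\tfrac12\dot D^2\le\dot X^2+\dot Z^2\le\gamma'(\Lambda-t)\dot x_v-\gamma'(t)\dot z_v .
\]
Multiply by $\frac45\eta(t)=\frac45\eta(\Lambda-t)$ and integrate by parts. Since $x_v,z_v\ge0$,
\begin{align*}
\frac25\int_0^\Lambda\eta\dot D^2\,dt
&\le\int_0^\Lambda\big(\rho(\Lambda-t)\dot x_v-\rho(t)\dot z_v\big)\,dt
=\int_0^\Lambda\big(\rho'(\Lambda-t)x_v+\rho'(t)z_v\big)\,dt\\
&\le\int_0^\Lambda\big(w(\Lambda-t)x_v+w(t)z_v\big)\,dt .
\end{align*}
Insert this into~\eqref{eq:omega} and use $\frac12s+\frac25s^2\ge-\frac5{32}$ for all real $s$. We conclude that
\[
\Omega\ge J-\frac5{32}\int_0^\Lambda\eta\,dt=J-\frac5{32}\,\tau(\Lambda-\tau)>0.3837-0.0233>\frac9{25}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
All three properties are preserved under averaging, so we may fix the reserve team $h$. Consider tournaments without a Condorcet-winner. Team $i\ne h$ wins with probability $\frac49y_i(T-h)$. By Lemma~\ref{lem:mass}, for every outcome of the draws the teams other than $h$ receive at most $\frac89\Lambda<\frac{21}{25}$ in total. So the rule is well defined, and $h$ receives at least $\frac4{25}$.

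We verify the conditions of Lemma~\ref{lem:reduce} for $\alpha=21/25$ and any $k$. Matches of $h$ do not affect the distribution, and Lemma~\ref{lem:mono} covers all other matches. This gives (i). Condition (ii) holds for $v=h$ by the previous paragraph. For $v\neq h$ it follows from Lemma~\ref{lem:cover}, since $W(v,T-h)\subseteq W(v,T)$ and $\frac49\cdot\frac9{25}=\frac4{25}$. For (iii), if $h\in S$ then $r_S(T)\ge\frac4{25}$, and if $h\notin S$ then $r_S(T')\le\frac{21}{25}$.
\end{proof}

\section{Analysis for the \Tok{} Rule}
\label{sec:small}

Fix $k\ge4$, and let $K=\binom{k+1}2$ and $d_i=|\delta^-(i,T)|$. As in~\cite{MSS}, a team with $d_i\le k-1$ is a \emph{leader}. Only the winning groups of leaders are small enough to collude. We give team $i$ the following number of tokens:
\[
w_i=\begin{cases}
k-d_i&\text{if $i$ is a leader},\\
1&\text{if $i$ is not a leader but beats a leader},\\
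0&\text{otherwise}.
\end{cases}
\]

\begin{lemma}\label{lem:tokens}
There are at most $K$ tokens in total, and the winning group of each leader holds at least $k$ of them.
\end{lemma}

\begin{proof}
Suppose there are $\ell$ leaders, and that they lose $m$ matches to non-leaders. The leaders hold $k\ell-\binom\ell2-m$ tokens and the other teams hold at most $m$. The total is at most $k\ell-\binom\ell2=\sum_{j=0}^{\ell-1}(k-j)\le K$. A leader $v$ holds $k-d_v$ tokens, and each of the $d_v$ teams that beat it holds at least one.
\end{proof}

\begin{definition}[\Tok{} Rule]
If there is a Condorcet-winner, select it. Otherwise let $\lambda\ge0$ be the largest number with $\sum_i\max\{w_i,\lambda\}=K$. Put $u_i=\max\{w_i,\lambda\}$ and select team $i$ with probability $u_i/K$.
\end{definition}

\thmsmall*

\begin{proof}
We apply Lemma~\ref{lem:reduce} with $\alpha=1-k/K=\frac{k-1}{k+1}$. Condition (ii) follows from Lemma~\ref{lem:tokens}. Below, $T$ and $T'$ have no Condorcet-winner, and primes refer to $T'$.

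For (i), let $T'$ improve $i$ in $T$. Team $i$ has fewer losses in $T'$, and every leader that it beat in $T$ is still a leader. So $w'_i\ge w_i$. We claim that $w'_l\le\max\{w_l,w'_i\}$ for every $l\ne i$. If $l$ is a leader of $T'$, then $d_l\le d'_l$ gives $w'_l\le w_l$. Suppose instead that $l$ holds a token in $T'$ for beating a leader $v$. If $v=i$, then $w'_i\ge1$. If $v\ne i$, then $v$ is also a leader of $T$ and loses to $l$ there, so $w_l\ge1$. This proves the claim.

Now suppose that $u'_i<u_i$. Since $w_i\le w'_i\le u'_i$, we have $u_i=\lambda$, and so both $w'_i$ and $\lambda'$ are smaller than $\lambda$. The claim then gives $u'_l\le u_l$ for all $l\neq i$. This contradicts the fact that $u$ and $u'$ both sum to $K$.

For (iii), let $T,T'$ be $S$-adjacent with $|S|\le k$, and let $\bar S$ be the complement of $S$. We need to show that
\begin{equation}\label{eq:goal}
u'(S)-u(S)\le\binom k2,\qquad\text{or equivalently}\qquad u(S)+u'(\bar S)\ge k .
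\end{equation}

\textbf{Case 1: $n\le2k$.} Every team has $u_i\ge k-d_i$ and $u'_i\ge k-d'_i$, and $d'_i=d_i$ for $i\in\bar S$. Hence $u(S)+u'(\bar S)\ge nk-\binom n2=n(2k+1-n)/2\ge k$.

\textbf{Case 2: $n>2k$ and $\lambda'\ge1$.} Then $u'(\bar S)\ge n-k>k$.

\textbf{Case 3: $n>2k$ and $\lambda'<1$.} For $i\in S$, let $o_i$ be its number of losses to $\bar S$, and let $e_i$ be its number of losses to $S$ in $T'$. If some $o_i$ is zero, then $W(i,T)\subseteq S$, so $u(S)\ge k$ and we are done. Otherwise, for all $i\in S$,
\begin{equation}\label{eq:each}
u'_i\le\max\{1,\,k-o_i-e_i\}\le k-1-e_i+\mathbf 1[e_i=k-1].
\end{equation}
We have $\sum_{i\in S}(k-1-e_i)=\sum_{j=1}^{|S|}(k-j)\le\binom k2$. So~\eqref{eq:goal} holds unless $|S|=k$ and one member of $S$ loses to all the others in $T'$. In that case $u'(S)\le\binom k2+1$.

Among the other $k-1$ members, at most one has $e_i=k-2$. Thus at least $k-2\ge2$ of them have $e_i\le k-3$. If one of these has $o_i\ge2$, the second inequality in~\eqref{eq:each} has slack at least $1$, and $u'(S)\le\binom k2$. If not, two members of $S$ have $o_i=1$. The winner of their match in $T$ has at most $1+(k-2)$ losses in $T$. It is therefore a leader, so $u(S)\ge1$ and~\eqref{eq:goal} holds again.
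\end{proof}

\section{A Lower Bound for Monotone Rules}
\label{sec:lower}

\thmlower*

For a distribution $q$ on teams, define the \emph{reach} of a team $u$ against $q$ in $T$ as $q(\{u\}\cup\delta^+(u,T))$. Every CC and \SNM{n}{\alpha} rule on $n$ teams gives each winning group probability at least $1-\alpha$. Averaging over the winning groups $W(v,T)$ with $v$ drawn from $q$ yields
\begin{equation}\label{eq:reach}
\sum_u r_u(T)\,q\big(\{u\}\cup\delta^+(u,T)\big)\ge1-\alpha .
\end{equation}
This dual view of the constraints comes from~\cite{SWZZ}.

The proof has two parts. In any single tournament, some team has reach above $1/2$ against $q$. We first build a family of tournaments in which those teams can win additional matches and thereby face a different $q$, against which their reach is much lower. A monotone rule must reward the stronger version at least as well, and so it obtains an average reach of only about $17/35$. We then arrange that only a designated set of teams has any substantial reach. By~\eqref{eq:reach}, this set needs probability about $\frac{35}{17}(1-\alpha)$. The other teams will be able to take almost all of it away by fixing their own matches.

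The first part is the following lemma, proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:family}
Let $\mathcal B$ be a finite nonempty set and let $\varepsilon>0$. There exist a finite set of teams $V$, partitioned into blocks $(V_b)_{b\in\mathcal B}$, a subset $I\subseteq V$, and tournaments $M_\theta$ on $V$ indexed by the profiles $\theta\in\{0,1\}^I$, with the following properties.
\begin{enumerate}[(a)]
\item Changing $\theta_i$ from $0$ to $1$ changes $M_\theta$ only by turning losses of $i$ into wins.
\item There is a set $\Theta$, containing at least a $1-\varepsilon$ fraction of the profiles, such that for all $\theta\in\Theta$ and $b\in\mathcal B$ there is a distribution $q_{b,\theta}$ on $V_b$ against which every team $u\in V$ has reach at most
\[
\frac{17}{35}+\varepsilon+\zeta_u(\theta)
\]
in $M_\theta$. Here $\zeta_u(\theta)=(1-2\theta_u)/10$ for $u\in I$, and $\zeta_u(\theta)=0$ otherwise.
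\end{enumerate}
\end{lemma}

For the second part, fix an integer $N\ge3$. Erd\H{o}s and Sachs~\cite{ES} proved that there are finite $N$-regular graphs of arbitrarily large girth. Taking a component of the bipartite double cover of such a graph, we obtain a connected $N$-regular bipartite graph $G$ of girth greater than $4N$. We call its sides \emph{left} and \emph{right}. By the girth condition, a vertex within distance $2N-1$ of a vertex $a$ has at most one neighbor that is closer to $a$.

Let $\mathcal B$ be the set of pairs $(a,R)$, where $a$ is a left vertex and $R\in\{1,3,\dots,2N-1\}$ is a \emph{radius}. Apply Lemma~\ref{lem:family} with $\varepsilon=1/N$, and identify each pair with its block. An edge $xz$ of $G$, with $x$ on the left, \emph{protects} the block $(a,R)$ if
\[
\dist(a,x)<\dist(a,z)\le R .
\]
Of the edges at a given right vertex, at most one protects a given block.

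For every vertex $x$ of $G$ and every profile $\theta$ we now define a tournament $T_{x,\theta}$. It agrees with $M_\theta$, except that some blocks \emph{sweep} others at $x$, meaning that they win every match between the two blocks. For distinct blocks $b=(a,R)$ and $b'=(a',R')$, let $H$ be the spanning subgraph of $G$ whose edges are those that protect $b$ or $b'$.
\begin{itemize}
\item If $a$ and $a'$ lie in different components of $H$, then $b$ sweeps $b'$ at the vertices of the component of $a$, and $b'$ sweeps $b$ at the vertices of the component of $a'$.
\item If they lie in the same component, $R\ne R'$ and $\dist(a,a')>\min\{R,R'\}$, then the block of larger radius sweeps the other at every vertex.
\end{itemize}
There are no other sweeps. The sweeps do not depend on $\theta$, and the decision for $b,b'$ is constant on each component of $H$.

A block $(a',R')$ is \emph{near} a left vertex $a$ if $\dist(a,a')<R'$. Otherwise $\dist(a,a')>R'$, since the distance is even and the radius is odd. The $N$ blocks $(a,R)$ are the \emph{home blocks} of $a$.

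\begin{lemma}\label{lem:sweep}
At a left vertex $a$, every block sweeps at most one home block of $a$. A block that is not near $a$ is swept there by at least $N-1$ home blocks of $a$.
\end{lemma}

\begin{proof}
Let $b=(a,R)$ and $b'=(a',R')$ be distinct. We first show that if $a$ and $a'$ lie in the same component of $H$, then
\begin{equation}\label{eq:close}
\dist(a,a')\le\min\{R,R'\}+1 .
\end{equation}
This is clear if $a=a'$. Otherwise take a path from $a$ to $a'$ in $H$. Each right vertex on it meets two edges of the path, and these cannot protect the same block. So one protects $b$ and the other protects $b'$, and the vertex is within distance $R$ of $a$ and within distance $R'$ of $a'$. Applying this to the first and last right vertices of the path gives~\eqref{eq:close}.

If $b'$ sweeps $b$ at $a$, the second kind of sweep applies and $R<\dist(a,a')$. By~\eqref{eq:close}, $R=\dist(a,a')-1$. This proves the first statement.

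Now suppose that $\dist(a,a')>R'$ and $R\ne R'$. If $a$ and $a'$ lie in different components of $H$, then $b$ sweeps $b'$ at $a$. Otherwise~\eqref{eq:close} gives $R'<R+1$, so $R'<R$, and again $b$ sweeps $b'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=|V|$, and let $r$ be a CC, monotone and \SNM{n}{\alpha} rule on $V$, where $0\le\alpha<35/52$. Expectations below are over a uniformly random profile $\theta$.

Fix a left vertex $a$, and let $P_a$ be the set of teams in blocks near $a$. For $\theta\in\Theta$, let $q$ be the average of $q_{b,\theta}$ over the $N$ home blocks of $a$. By Lemmas~\ref{lem:family} and~\ref{lem:sweep}, the reach of $u$ against $q$ in $T_{a,\theta}$ is at most $\frac{17}{35}+\zeta_u(\theta)+\frac2N$ if $u\in P_a$, and at most $\frac1N$ if $u\notin P_a$. So~\eqref{eq:reach} gives
\[
1-\alpha\le\frac2N+\sum_{u\in P_a}r_u(T_{a,\theta})\Big(\frac{17}{35}+\zeta_u(\theta)\Big)
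\qquad\text{for all }\theta\in\Theta .
\]
The right-hand side is nonnegative for every profile, and $\theta\notin\Theta$ has probability at most $1/N$. For $u\in I$, monotonicity and Lemma~\ref{lem:family}(a) show that $r_u(T_{a,\theta})$ is nondecreasing in $\theta_u$. Hence $\E[r_u(T_{a,\theta})\zeta_u(\theta)]\le0$ for all $u$. Taking expectations,
\begin{equation}\label{eq:near}
\E\big[r_{P_a}(T_{a,\theta})\big]\ge\frac{35}{17}\Big(1-\alpha-\frac3N\Big).
\end{equation}

For an edge $e=az$, let $U_e$ be the set of teams in blocks that $e$ protects. If a pair of blocks includes a protected one, then $e$ belongs to the graph $H$ of that pair. So $T_{a,\theta}$ and $T_{z,\theta}$ agree on all matches that involve a team in $U_e$. They are therefore $(V\setminus U_e)$-adjacent, and
\begin{equation}\label{eq:edge}
r_{U_e}(T_{a,\theta})-r_{U_e}(T_{z,\theta})
=r_{V\setminus U_e}(T_{z,\theta})-r_{V\setminus U_e}(T_{a,\theta})\le\alpha .
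\end{equation}
A team in $P_a$ lies in $U_e$ for at least $N-1$ of the $N$ edges at $a$. Any team lies in $U_e$ for at most one of the $N$ edges at a right vertex $z$. Averaging~\eqref{eq:edge} over all edges and profiles, and using~\eqref{eq:near}, we get
\[
\alpha\ge\Big(1-\frac1N\Big)\frac{35}{17}\Big(1-\alpha-\frac3N\Big)-\frac1N .
\]
Since $\alpha<35/52$ is equivalent to $\alpha<\frac{35}{17}(1-\alpha)$, this inequality fails for large $N$.
\end{proof}

\section{Conclusion and Future Directions}

Monotone Condorcet-consistent rules can limit the gain of every collusion to $21/25$, and the gain of $k\ge4$ teams to $\frac{k-1}{k+1}$. Against sufficiently large collusions they cannot match the bound $2/3$ that is available without monotonicity.

We have not determined the optimal constant between $35/52$ and $21/25$, and we do not expect either bound to be tight. For four teams, the best monotone guarantee lies between the lower bound $3/7$ of~\cite{SSW} and our $3/5$. Finally, the separation in Theorem~\ref{thm:lower} uses very large collusions. It would be interesting to find the smallest $k$ for which monotonicity has a cost.

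\appendix
\section{Missing Proofs from Section~\ref{sec:lower}}
\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Fix an odd integer $C\ge\max\{3,1/\varepsilon\}$. The construction depends on an integer $m$. Every $o(1)$ term tends to zero as $m\to\infty$ with $\mathcal B,\varepsilon,C$ fixed, uniformly over all teams, blocks and profiles under consideration.

\textbf{Default results.} Each team has a color in $\mathbb Z_C$. By default, a team of color $c$ beats the teams of colors $c+1,\dots,c+\frac{C-1}2$, and matches within a color follow a fixed linear order. Under these results, a team and the teams it beats together use at most $\frac{C+1}2$ colors. This is at most a $\frac12+\frac\varepsilon2$ fraction of all colors.

\textbf{Agents.} Each block contains $m$ teams of each color that we call \emph{agents}. Let $I$ be the set of all agents. Matches between agents have their default results.

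Let $\Theta$ be the set of profiles in which, for every block and color, the number of agents of that block and color with $\theta_i=1$ is within $m^{2/3}$ of $m/2$. By Chebyshev's inequality, $\Theta$ contains a $1-o(1)$ fraction of all profiles. For $\theta\in\Theta$, let $p_{b,\theta}$ be the distribution on the agents of block $b$ that is proportional to $2-\theta_i$. It gives mass $1/C+o(1)$ to each color and mass $O(1/m)$ to each agent.

\textbf{Clouds.} The remaining teams of block $b'$ form disjoint \emph{clouds} $E(b',\theta')$, one for each $\theta'\in\Theta$. A cloud contains one team for each pair of a color and a \emph{label} $\ell\in\{1,\dots,20\}^I$. Put
\[
g(0,0)=\frac{13}{20},\qquad g(1,0)=1,\qquad g(0,1)=g(1,1)=\frac3{10}.
\]
In $M_\theta$, an agent $i$ of any block beats a team of $E(b',\theta')$ with label $\ell$ exactly when $\ell_i\le20\,g(\theta_i,\theta'_i)$. These will be the only matches that depend on $\theta$. Since $g$ is nondecreasing in its first argument, property (a) holds.

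For $s,s'\in\{0,1\}$ we have the identity
\[
(2-s)\,g(s,s')=\frac3{10}(2-s)+\frac7{10}(1-s').
\]
Let $\theta,\theta'\in\Theta$ and $b,b'\in\mathcal B$, and let $u$ be a uniformly random member of $E(b',\theta')$. By the identity, the quantity $p_{b,\theta}(\delta^-(u,M_\theta))$ has mean
\[
\frac3{10}+\frac7{10}\cdot\frac{\sum_{i\in I\cap V_b}(1-\theta'_i)}{\sum_{i\in I\cap V_b}(2-\theta_i)}
=\frac3{10}+\frac7{10}\cdot\frac13+o(1)=\frac8{15}+o(1).
\]
Its variance is $O(1/m)$, because the coordinates of the label of $u$ are independent. Call a cloud team $u$ \emph{exceptional for} the cloud $E(b,\theta)$ if
\[
p_{b,\theta}(\delta^-(u,M_\theta))<\frac8{15}-\varepsilon .
\]
This condition involves only matches between $u$ and agents, which have already been defined. By Chebyshev's inequality, only an $o(1)$ fraction of any cloud is exceptional for any given cloud.

Now consider a match between two cloud teams. If exactly one of them is exceptional for the cloud of the other, that team loses. Otherwise the match has its default result. The outcome is determined by the two teams alone, and we use it in every $M_\theta$. This completes the construction.

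\textbf{Bounding the reach.} Fix $b\in\mathcal B$ and $\theta\in\Theta$, and let $E=E(b,\theta)$. Define
\[
q_{b,\theta}=\frac37\,p_{b,\theta}+\frac47\,\mathrm{Uniform}(E).
\]
An agent $u$ beats exactly a $g(\theta_u,\theta_u)$ fraction of $E$ in $M_\theta$. Its reach is therefore at most
\[
\frac37\Big(\frac12+\frac\varepsilon2\Big)+\frac47\,g(\theta_u,\theta_u)+o(1)
=\frac{17}{35}+\zeta_u(\theta)+\frac{3\varepsilon}{14}+o(1).
\]

Next let $u$ belong to a cloud $E'$. Let $E_0\subseteq E$ consist of the teams that are not exceptional for $E'$, so that $|E_0|=(1-o(1))|E|$. If $u$ is exceptional for $E$, then $u\notin E_0$ and $u$ loses to all of $E_0$. Its reach is then at most $\frac37+o(1)$, and $\frac37<\frac{17}{35}$. If $u$ is not exceptional for $E$, the agents it beats have $p_{b,\theta}$-mass at most $\frac7{15}+\varepsilon$, and its matches against $E_0$ have their default results. Its reach is then at most
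\[
\frac37\Big(\frac7{15}+\varepsilon\Big)+\frac47\Big(\frac12+\frac\varepsilon2\Big)+o(1)
=\frac{17}{35}+\frac{5\varepsilon}7+o(1).
\]
Taking $m$ large enough gives property (b).
\end{proof}

\end{document}
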